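# A short convergence proof for the Solodov–Svaiter type proximal point algorithm on a Hadamard space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Sudo's theorem that the Solodov–Svaiter type proximal point algorithm converges to the minimiser nearest to its starting point. As in that theorem, the function is proper, lower semicontinuous and convex and has a minimiser, and the half-spaces of the underlying Hadamard space are assumed convex. The proof rests on the Pythagorean inequality and projections onto sublevel sets. It uses neither Δ-convergence nor the first variation formula, and it needs only $\sum_n r_n^2=\infty$ for the proximal parameters in place of $\inf_n r_n>0$.

2020 *Mathematics subject classification.* 52A41, 90C25

*Key words and phrases.* Hadamard space, proximal point algorithm, metric projection, sublevel set.

## 1 Introduction

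Given a convex function $f$ on a Hadamard space and a point $u$, we wish to approximate the minimiser of $f$ nearest to $u$. In Hilbert spaces, Solodov and Svaiter [10] achieve this by following each proximal step with a projection of $u$ onto the intersection of two half-spaces. This construction goes back to Haugazeau [8]; see Bauschke and Combettes [4] for a general treatment.

Sudo [11] carried the method over to Hadamard spaces, replacing the inner product by a pairing $g_x$ on the tangent space at $x$. The half-spaces become

$$Z(x,y)=\{z\in H\mid g_x(\log_x z,\log_x y)\le 0\}.$$

The remaining notation is recalled in Section 2.

**Theorem 1.1** (Sudo [11, Theorem 3.2]). *Let $H$ be a Hadamard space in which every set $Z(x,y)$ is convex, and let $f\colon H\to\,]-\infty,\infty]$ be proper, lower semicontinuous and convex, with $\operatorname{Min}f\neq\emptyset$. If $u\in H$ and $\inf_n r_n>0$, then the sequence given by $x_1=u$ and*

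$$y_n=R_{r_nf}x_n,\qquad H_n=Z(y_n,x_n),\qquad W_n=Z(x_n,u),\qquad x_{n+1}=P_{H_n\cap W_n}u \tag{1.1}$$

*converges to $P_{\operatorname{Min}f}u$.*

The proof in [11] follows the weak-to-strong pattern of [4, 10]. It derives a variational inequality for the resolvent from the first variation formula and extracts Δ-convergent subsequences. It identifies their limits by the Δ-lower semicontinuity of $f$ and of the distance, and then recovers metric convergence from the Kadec–Klee property.

We replace all of these tools by two observations on sublevel sets. First, $y_n$ is the projection of $x_n$ onto $\{f\le f(y_n)\}$, so both half-spaces in (1.1) arise from projections. Second, the Pythagorean inequality reduces the theorem to the scalar inequality $\lim_n d(u,x_n)\ge d(u,P_{\operatorname{Min}f}u)$, which follows by projecting $u$ onto the sets $\{f\le\min f+1/k\}$. The same argument covers all positive parameters with $\sum_n r_n^2=\infty$, a condition familiar from the work of Brézis and Lions [6] on the ordinary proximal point algorithm.

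The individual ingredients are classical. The telescoping estimate in Section 3 is the usual one for Haugazeau type methods and also appears in [11]. The Cauchy argument for projections onto nested sets is the standard proof of the intersection property of Hadamard spaces [2, Proposition 2.2]. Bauschke, Chen and Wang [3] used it to avoid weak convergence for a shrinking projection method in Hilbert spaces, and theirs is the closest earlier argument that we know. It depends on the constraint sets of the algorithm being nested, which the sets $H_n\cap W_n$ need not be. We apply it to the sublevel sets instead.

## 2 Preliminaries

Throughout, $(H,d)$ is a Hadamard space, that is, a complete CAT(0) space. We write $\gamma_{xy}$ for the unit speed geodesic from $x$ to $y$ and $[x,y]$ for its image. The point of $[x,y]$ at distance $t\,d(x,y)$ from $y$ is $tx\oplus(1-t)y$. The CAT(0) condition says that two points on a geodesic triangle are no farther apart than the corresponding points on its comparison triangle, the Euclidean triangle with the same side lengths.

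Let $f\colon H\to\,]-\infty,\infty]$ be proper, lower semicontinuous and convex along geodesics. Its sublevel sets, and in particular its set of minimisers $\operatorname{Min}f$, are closed and convex. We quote only the two facts needed to write down (1.1); see [1].

- A nonempty closed convex set $C\subset H$ contains a unique point $P_Cx$ nearest to a given $x\in H$.
- For $x\in H$ and $r>0$, the function $f+d(x,\cdot)^2/(2r)$ has a unique minimiser $R_{rf}x$. Since $f$ is proper, $f(R_{rf}x)$ is finite.

For $y,z\ne x$, let $\theta_x(y,z)$ be the angle at the vertex corresponding to $x$ in the comparison triangle of $x,y,z$. By the CAT(0) condition, this angle does not increase when $y$ and $z$ move towards $x$ along geodesics. Hence the Alexandrov angle exists and satisfies

$$A_x(y,z)=\lim_{t\to0+}\theta_x(\gamma_{xy}(t),\gamma_{xz}(t))\le\theta_x(y,z).$$

In [11], the metric of the tangent space is defined by the law of cosines with the angle $A_x$, and $g_x$ is its polarisation. Thus, by definition,

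$$g_x(\log_xz,\log_xy)=d(x,y)\,d(x,z)\cos A_x(y,z),$$

with value $0$ if $x\in\{y,z\}$. All that we need from this is that

$$z\in Z(x,y)\iff x\in\{y,z\}\ \text{ or }\ A_x(y,z)\ge\pi/2.$$

This condition is symmetric in $y$ and $z$.

Parts (i) and (ii) of the next lemma are textbook facts [7, Propositions II.1.7 and II.2.4], and part (iii) is attributed in [11] to Sasaki and Sudo [9]. We include proofs to keep the argument self-contained.

**Lemma 2.1.** *Let $x,y\in H$.*

(i) *If $z\in Z(x,y)$, then $d(y,x)^2+d(x,z)^2\le d(y,z)^2$.*

(ii) *If $C$ is convex and $x$ is a point of $C$ nearest to $y$, then $C\subset Z(x,y)$.*

(iii) *The set $Z(x,y)$ is closed.*

*Proof.* (i) This is trivial if $x\in\{y,z\}$. Otherwise $\theta_x(y,z)\ge A_x(y,z)\ge\pi/2$, and the Euclidean law of cosines applies.

(ii) Suppose that $z\in C\setminus Z(x,y)$. For small $t>0$, the points $y'=\gamma_{xy}(t)$ and $z'=\gamma_{xz}(t)$ satisfy $\theta_x(y',z')<\pi/2$. Comparison with this Euclidean triangle gives $w\in[x,z']\subset C$ with $d(y',w)<t$. Then $d(y,w)<d(y,y')+t=d(y,x)$, a contradiction.

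(iii) If $z\in Z(x,y)$ and $w\in[x,y]$, then $z\in Z(x,w)$, so $d(z,x)\le d(z,w)$ by (i). Conversely, if $x$ is a point of $[x,y]$ nearest to $z$, then (ii) gives $y\in Z(x,z)$, that is, $z\in Z(x,y)$. Hence $Z(x,y)$ is the intersection of the closed sets $\{z\mid d(z,x)\le d(z,w)\}$ over $w\in[x,y]$. □

## 3 Solodov–Svaiter type proximal point algorithm

We begin by showing that a minimising sequence cannot remain closer to $u$ than the minimisers are, by any fixed margin.

**Lemma 3.1.** *Let $f\colon H\to\,]-\infty,\infty]$ be proper, lower semicontinuous and convex, with $\operatorname{Min}f\ne\emptyset$. If a sequence $\{y_n\}$ in $H$ satisfies $\liminf_n f(y_n)=\min f$, then for every $u\in H$,*

$$d(u,P_{\operatorname{Min}f}u)\le\limsup_{n\to\infty}d(u,y_n).$$

*Proof.* Call the right-hand side $L$; we may assume that it is finite. Put $C_k=\{f\le\min f+1/k\}$ and $q_k=P_{C_k}u$. Since $y_n\in C_k$ for infinitely many $n$, we have $d(u,q_k)\le L$. For $l\ge k$ we have $q_l\in C_k$, so Lemma 2.1(ii) and (i) give

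$$d(q_k,q_l)^2\le d(u,q_l)^2-d(u,q_k)^2.$$

Thus the bounded sequence $\{d(u,q_k)\}$ is nondecreasing, and $\{q_k\}$ is a Cauchy sequence. Its limit $q$ minimises $f$ by lower semicontinuity, and $d(u,q)\le L$. □

The main theorem follows. It contains Theorem 1.1, because $\inf_n r_n>0$ implies $\sum_n r_n^2=\infty$.

**Theorem 3.2.** *Let $H$ be a Hadamard space in which every set $Z(x,y)$ is convex, and let $f\colon H\to\,]-\infty,\infty]$ be proper, lower semicontinuous and convex, with $\operatorname{Min}f\ne\emptyset$. Let $x_1=u\in H$, and let $r_n>0$ satisfy $\sum_n r_n^2=\infty$. Then the iteration (1.1) is well defined, and $\{x_n\}$ converges to $P_{\operatorname{Min}f}u$.*

*Proof.* Put $p=P_{\operatorname{Min}f}u$ and $D=d(u,p)$.

We first check by induction that $x_n$ is defined and $p\in H_n\cap W_n$. Suppose that $x_n$ is defined and $p\in W_n$, as is the case for $n=1$ since $W_1=H$. Because $y_n$ minimises $f+d(x_n,\cdot)^2/(2r_n)$, it is a point nearest to $x_n$ in the convex set $\{f\le f(y_n)\}$. This set contains $p$, so $p\in H_n$ by Lemma 2.1(ii). Hence $H_n\cap W_n$ is nonempty. It is convex by hypothesis and closed by Lemma 2.1(iii), so $x_{n+1}$ is defined. Lemma 2.1(ii) now gives $p\in Z(x_{n+1},u)=W_{n+1}$, which completes the induction.

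Put $\delta_n=d(x_n,y_n)$. For $z\in H_n\cap W_n$, two applications of Lemma 2.1(i) give

$$\delta_n^2+d(y_n,z)^2\le d(x_n,z)^2\le d(u,z)^2-d(u,x_n)^2.$$

Taking $z=p$ and $z=x_{n+1}$, we obtain

$$d(y_n,p)^2\le d(x_n,p)^2\le D^2-d(u,x_n)^2, \tag{3.1}$$

$$\delta_n^2\le d(u,x_{n+1})^2-d(u,x_n)^2. \tag{3.2}$$

Therefore $\{d(u,x_n)\}$ is nondecreasing with a limit $L\le D$, and $\sum_n\delta_n^2\le D^2$. By (3.1), it remains only to prove that $L\ge D$.

For $t\in\,]0,1[$, the point $tp\oplus(1-t)y_n$ lies within $\delta_n+tD$ of $x_n$, since $d(y_n,p)\le D$ by (3.1). The minimality of $y_n$ and the convexity of $f$ therefore yield

$$f(y_n)+\frac{\delta_n^2}{2r_n}\le tf(p)+(1-t)f(y_n)+\frac{(\delta_n+tD)^2}{2r_n}.$$

Rearranging, dividing by $t$ and letting $t\to0+$, we get $0\le r_n(f(y_n)-f(p))\le D\delta_n$. Hence

$$\sum_{n=1}^\infty r_n^2\,(f(y_n)-f(p))^2\le D^4. \tag{3.3}$$

Since $\sum_n r_n^2=\infty$, this forces $\liminf_n f(y_n)=\min f$. As $\delta_n\to0$, Lemma 3.1 gives

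$$D\le\lim_{n\to\infty}d(u,y_n)=L.\qquad\square$$

**Remark 3.3.** Under the hypotheses of Theorem 3.2, inequality (3.3) also bounds the function values:

$$\min_{1\le k\le n}f(y_k)-\min f\le\frac{d(u,P_{\operatorname{Min}f}u)^2}{\sqrt{r_1^2+\dots+r_n^2}}.$$

Beck and Sabach [5] obtained an estimate of this kind for a related gradient method in Euclidean space.
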